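# Uniqueness in Meyer's Image Decomposition for Jump-Free and Generic Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We will determine when the decomposition of an image $f$ given by
$$\inf\{J(u)+J^*(v/\mu): f=u+v\}$$
is unique, where $J$ is the total variation. On $\mathbb R^N$, $N\ge2$, we will prove uniqueness for every bounded square integrable image without jumps, and for a dense $G_\delta$ subset of $L^2$. On a bounded convex planar domain, the same conclusions hold if and only if the boundary does not contain two opposite sides of a rectangle. If it does, uniqueness fails on a nonempty open subset of $L^2$, but two minimizers for a jump-free image differ only by a function of one variable. We will also obtain the corresponding characterization for smooth convex domains in every dimension.

## 1. Introduction

Let $f\in L^2(\Omega)$ be an image, let $J$ be the total variation on $\Omega$ and let $J^\circ$ be its polar. Starting from the model of Rudin, Osher and Fatemi [17], Meyer [16] proposed to separate the geometry $u$ from the texture $v$ by solving
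$$\inf\{J(u)+\alpha J^\circ(v): f=u+v\}.\tag{1}$$
Aujol et al. [3] (see also [2]) compute such decompositions through the problem
$$\inf\Big\{J(u)+\frac1{2\lambda}\|f-u-v\|_2^2: J^\circ(v)\le\mu\Big\},\tag{2}$$
whose limit as $\lambda\to0$ is
$$\inf\{J(u)+J^*(v/\mu):(u,v)\in L^2(\Omega)\times L^2(\Omega),\ f=u+v\}.\tag{3}$$

Awi and Gupta [4] studied the open question of uniqueness in Problem (3). They recast it as a projection onto a dual unit ball, analyzed that projection in finite dimensions, and reported experiments in favor of uniqueness for its discretization. Optimality conditions for Meyer's model were derived by Kindermann and Osher [14], and further properties of Problem (1) are studied in [13]. We know of no uniqueness theorem for Problem (3) that covers, for instance, all smooth images on a disc.

We will show that the ambiguity in Problem (3) has only two sources. The first is the discontinuity set of the image. The second is a *channel* of the domain, that is, a slice of $\Omega$ between two parallel hyperplanes which is a right cylinder. Our domains will be bounded and convex, and smooth if $N\ge3$.

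Theorem 4.2 states that two minimizers which agree on the discontinuity set of $f$ can differ only inside parallel channels, where both are monotone functions of one variable. Thus, when there is no channel, every bounded jump-free image has a unique decomposition. This is also true on $\mathbb R^N$, the setting of Meyer (Theorem 4.4). For these images the solutions of Problem (2) converge as $\lambda\to0$, and Problem (1) has at most one minimizer for all but countably many $\alpha$ (Corollary 4.3).

Both exceptions are real. Jumps produce nonuniqueness in every convex planar domain (Proposition 4.5), and every channel produces nonuniqueness on an open subset of $L^N(\Omega)$ (Theorem 4.7). We will conclude in Theorem 4.8 that uniqueness is generic in $L^p(\Omega)$, $2\le p<\infty$, if and only if $p<N$ or $\Omega$ has no channel. In particular, Problem (3) is generically well posed on a disc and is not on a square.

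The proof uses a dual variable $a$, which is the curvature of the level sets of $u$, while $v/\mu$ is the curvature of the level sets of $a$. These two relations force $u$ and $a$ to jump in the same direction and in opposite directions at once, so they have no common jump unless $f$ jumps. It follows that the region between corresponding level sets of two minimizers is bounded by stable hypersurfaces of constant mean curvature, and convexity makes these flat.

The study of jumps through the curvature of level sets goes back to Caselles, Chambolle and Novaga [7]. The use of stability in convex domains follows Sternberg and Zumbrun [18, 19]. We will not treat nonconvex domains or the discrete problem of [4].

## 2. Definitions and Notations

Except in Theorem 4.4, $\Omega\subset\mathbb R^N$ is bounded, open and convex, and
$$N=2,\qquad\text{or}\qquad N\ge3\text{ and }\partial\Omega\text{ is of class }C^\infty.$$

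**Functions of Bounded Variation** (see [1]):

(i) We write $J(u)=|Du|(\Omega)$, $P(F)=J(1_F)$ and $\partial_\Omega F=\Omega\cap\partial F$. For a hypersurface $\Sigma$, the symbol $|\Sigma|$ denotes its area.

(ii) The set $S_g$ consists of the points of $\Omega$ where $g$ has no approximate limit $\tilde g$. We call $f\in L^\infty$ *jump-free* if $\mathcal H^{N-1}(S_f)=0$. This includes bounded continuous functions and bounded $BV$ functions without jump part.

(iii) If $u\in BV$, then $S_u$ is countably rectifiable and $\mathcal H^{N-1}$-almost all of its points are jump points. The measure $|Du|$ vanishes on $\mathcal H^{N-1}$-null sets. Its diffuse part vanishes on sets of $\sigma$-finite $\mathcal H^{N-1}$ measure.

(iv) There is $\gamma>0$ such that $P(F)\ge\gamma|F|^{1-1/N}$ whenever $|F|\le|\Omega|/2$. For such $F$,
$$\Big|\int_Fg\Big|\le\gamma^{-1}\|g\|_{L^N(F)}P(F).\tag{4}$$

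**Convex Analysis:**

(i) Let $K=\{g\in L^2:\langle g,\varphi\rangle\le J(\varphi)\text{ for all }\varphi\in L^2\}=\{J^\circ\le1\}$. Then $J^*$ vanishes on $K$ and is infinite elsewhere, $J$ is the support function of $K$, and
$$\partial J(\varphi)=\{g\in K:\langle g,\varphi\rangle=J(\varphi)\}.$$
By the coarea formula, $g\in K$ if and only if $\int_\Omega g=0$ and $\int_Fg\le P(F)$ for all $F$.

(ii) Replacing $f$ by $f/\mu$, we will assume $\mu=1$. We set $V(f)=\inf\{J(u):f-u\in K\}$ and denote the set of minimizers by $\mathcal M(f)$.

**Optimal Sets:** For $g\in K$, a set $F$ is *$g$-optimal* if $P(F)=\int_Fg$. Equivalently, $F$ minimizes $P(F)-\int_Fg$.

(i) Unions and intersections of two $g$-optimal sets are $g$-optimal, by submodularity of $P$. Their complements are $(-g)$-optimal. If $g\in\partial J(\varphi)$, every set $\{\varphi>t\}$ is $g$-optimal, by the coarea formula and lower semicontinuity.

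(ii) If $F$ is $g$-optimal and $D1_{F'}$ is the restriction of $D1_F$ to a Borel set, then $F'$ is $g$-optimal. Indeed, $J(1_F)=J(1_{F'})+J(1_F-1_{F'})$, so the inequality defining $K$ is an equality for both summands.

(iii) If $g$ is bounded, a $g$-optimal set $F$ is an almost-minimizer of perimeter. We use its open representative, for which $\partial_\Omega F$ is the support of $|D1_F|$. The following facts are known ([15, Part III], [9, 10, 12]).

- We have $|D1_F|(B(x,r))\le Cr^{N-1}$.
- There is a closed set $Z_F$, empty for $N\le3$ and $\mathcal H^{N-3}$-null otherwise, outside which $\partial_\Omega F$ is a $C^{1,\beta}$ hypersurface with $F$ on one side.
- If $\partial\Omega$ is smooth, this regularity holds up to $\partial\Omega$, and the hypersurface meets $\partial\Omega$ orthogonally.

The mean curvature $H_F$ of the regular part is bounded, so its local graphs in $\Omega$ are of class $W^{2,2}_{\rm loc}$. Here $H_F$ is the sum of the principal curvatures, and it is positive for a ball.

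**Definition 2.1.** Let $e$ be a unit vector. A section $\omega=\Omega\cap\{x\cdot e=s\}$ is *full* if $\Omega\subset\omega+\mathbb Re$. A *channel* with axis $e$ is a nonempty set $\Omega\cap\{s_1<x\cdot e<s_2\}$ of the form $\omega_0+(s_1,s_2)e$ with $\omega_0\subset e^\perp$.

A planar domain has a channel exactly when its boundary contains two opposite sides of a rectangle. Strictly convex domains and triangles have none.

**Lemma 2.2.** *The sections of a channel orthogonal to its axis are full, and the part of $\Omega$ between two parallel full sections is a channel. The closures of two nonparallel full sections intersect.*

*Proof.* A hyperplane supporting a channel at a point of its open lateral boundary supports $\Omega$ locally, hence globally. This proves the first claim. The second follows from convexity.

The orthogonal projections onto the hyperplanes of two full sections map $\Omega$ into itself. If the hyperplanes are not parallel, alternating these projections gives a sequence in $\Omega$ that converges to a point of both. ∎

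## 3. The Dual Variable and its Properties

**Lemma 3.1.** *Let $f\in L^2$. The following claims hold:*

*(i) The set $\mathcal M(f)$ is nonempty, and its elements satisfy $J(u)\le\|f\|_2^2/2$ and $\|u\|_2\le2\|f\|_2$.*

*(ii) There is $a\in K\cap BV$ such that every $u\in\mathcal M(f)$ satisfies*
$$a\in\partial J(u),\qquad f-u\in\partial J(a).\tag{5}$$
*Conversely, if a pair $(u,a)$ satisfies (5), then $u\in\mathcal M(f)$.*

*(iii) If $f_n\to f$ in $L^2$ and $u_n\in\mathcal M(f_n)$, then $J(u_n)\to V(f)$, and a subsequence of $(u_n)$ converges in $L^1$ and weakly in $L^2$ to an element of $\mathcal M(f)$.*

*Proof.* (i) The minimizer of $J(u)+\frac12\|f-u\|_2^2$ satisfies $f-u\in K$. Hence $V(f)\le\|f\|_2^2/2$. Whenever $f-u\in K$, we have $\|u\|_2^2\le\|f\|_2\|u\|_2+J(u)$. Existence and the bounds follow.

(ii) The function $V$ is convex and locally bounded, so it is continuous and has a subgradient $a$ at $f$. Let $u\in\mathcal M(f)$ and $v=f-u$. For $\varphi\in L^2$ and $g\in K$,
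$$J(\varphi)\ge V(\varphi+g)\ge J(u)+\langle a,\varphi-u\rangle+\langle a,g-v\rangle.$$
Taking $g=v$ gives $a\in\partial J(u)$. Taking $\varphi=u$ gives $\langle a,v\rangle=J(a)$.

Conversely, if (5) holds and $f-u'\in K$, then $J(u')\ge\langle a,u'\rangle\ge\langle a,f\rangle-J(a)=J(u)$.

(iii) This follows from (i), the continuity of $V$, compactness in $BV$ and the weak closedness of $K$. ∎

System (5) is formally of fourth order. To bound its solutions, we will truncate both unknowns together.

**Lemma 3.2.** *If $f\in L^\infty$ and (5) holds, then $u,a\in L^\infty$.*

*Proof.* For $k>0$, define $\Theta:\mathbb R^2\to\mathbb R^3$ by
$$\Theta(y)=\Big(\min\{1,k/|y|_\infty\}\,y,\ \tfrac12(|y|_\infty-2k)_+\Big).$$
This Lipschitz map satisfies $\sum_i|\partial_j\Theta_i|\le1$ almost everywhere, for $j=1,2$. Indeed, where $|y_1|>\max\{k,|y_2|\}$, the two sums are
$$k|y_2|/y_1^2+\tfrac12 1_{\{|y_1|>2k\}}\qquad\text{and}\qquad k/|y_1|.$$
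The other regions are symmetric or trivial. Mollifying $\Theta$, approximating $u$ and $a$ strictly by smooth functions, and using lower semicontinuity, we get
$$\sum_iJ(\Theta_i(u,a))\le J(u)+J(a).$$

Put $q=\max\{|u|,|a|\}$ and $m=(1-k/q)_+$. By (5),
$$
\begin{aligned}
\tfrac12J((q-2k)_+)&\le J(u)-J(u-mu)+J(a)-J(a-ma)\\
&\le\langle a,mu\rangle+\langle f-u,ma\rangle=\langle f,ma\rangle\le\|f\|_\infty\,y(k),
\end{aligned}
$$
where $y(k)=\int(q-k)_+$. For large $k$, the isoperimetric inequality and the coarea formula give
$$y(2k)\le2\gamma^{-1}\|f\|_\infty|\{q>2k\}|^{1/N}y(k).$$
Thus $y$ decays faster than any power of $k$, and $u,a\in L^N$.

We finish with a known argument (see [6]). For large $t$, the $a$-optimal set $F=\{u>t\}$ satisfies $|F|\le|\Omega|/2$ and $\|a\|_{L^N(F)}<\gamma$. By (4), it is null. The same reasoning applies to $-u$ and, using $f-u\in L^N$, to $\pm a$. ∎

**Lemma 3.3.** *Let $g\in K\cap L^\infty$ and let $F$ be $g$-optimal. At $\mathcal H^{N-1}$-almost every point of $\partial_\Omega F$ where $g$ has approximate limits $g^{\rm in}$ from $F$ and $g^{\rm out}$ from $\Omega\setminus F$, we have*
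$$g^{\rm out}\le H_F\le g^{\rm in}.$$

*Proof.* Write $F$ locally as the subgraph of a $C^1$ function $\varphi(y)$. Let $T$ be the set of $y$, in a slightly smaller coordinate ball, at which the outer limit exists. Call this limit $b(y)$ and extend $b$ by zero. Set
$$R_\varepsilon(y,c)=\frac1\varepsilon\int_0^\varepsilon|g(y,\varphi(y)+s)-c|\,ds.$$
For $y\in T$, the average of $R_\varepsilon(y+h,b(y))$ over $|h|<\varepsilon$ tends to zero, by the definition of $b$. By dominated convergence, so does its integral over $T$.

Now change variables from $y$ to $y+h$. The function $R_\varepsilon$ is bounded and $1$-Lipschitz in $c$, and translations of $b$ and $1_T$ are continuous in $L^1$. Therefore
$$\int_TR_\varepsilon(y,b(y))\,dy\to0.$$
Compare $F$ with the subgraph of $\varphi+\varepsilon\eta$, where $0\le\eta\le1$ is a test function. Dividing by $\varepsilon$ and passing to the limit gives
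$$\int H_F\,\eta\,dy\ge\int_Tb\,\eta\,dy-\|g\|_\infty\int_{T^c}\eta\,dy.$$
Hence $H_F\ge b$ almost everywhere on $T$. The other inequality follows by taking complements. ∎

**Proposition 3.4.** *Let $f\in L^\infty$, let $u_1,u_2\in\mathcal M(f)$ and let $a$ be given by Lemma 3.1. At $|Da|$-almost every point of $\Omega\setminus S_f$, the approximate limits $\tilde u_1$ and $\tilde u_2$ exist and are equal.*

*Proof.* Let $u\in\mathcal M(f)$. We will first show that the common jump points of $u$ and $a$ outside $S_f$ form an $\mathcal H^{N-1}$-null set.

At almost every such point, the two jump hyperplanes coincide. The point lies on the boundaries of $\{u>t\}$ and $\{a>s\}$ for some rational $t$ and $s$ strictly between the respective traces. By Lemma 3.2, we may apply Lemma 3.3 to these countably many sets.

- Since $\{u>t\}$ is $a$-optimal, the larger trace of $a$ is on the side of the larger trace of $u$.
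- Since $\{a>s\}$ is $(f-u)$-optimal, the trace of $f-u$ on that side is at least its trace on the other side.

As $f$ has an approximate limit at the point, these statements contradict the strict jump of $u$. This proves the claim.

Only the jump part of $Da$ can charge $S_u$, so $|Da|(S_u\setminus S_f)=0$. Next, for every $s$, Lemma 3.3 gives
$$\tilde f-\tilde u_1=H_{\{a>s\}}=\tilde f-\tilde u_2$$
at $\mathcal H^{N-1}$-almost every point of $\partial_\Omega\{a>s\}$ outside $S_f\cup S_{u_1}\cup S_{u_2}$. The coarea formula for $a$ concludes the proof. ∎

## 4. The Uniqueness Problem for the Decomposition

We will begin with a rigidity property of nested optimal sets.

**Proposition 4.1.** *Let $a\in K\cap BV\cap L^\infty$, let $A\subset B$ be $a$-optimal and let $G=B\setminus\overline A$. Suppose that $|G|<|\Omega|$ and that $G$ has density zero at $|Da|$-almost every point. Then each connected component $U$ of $G$ is, up to a null set, a channel $\Omega\cap\{s_1<x\cdot e<s_2\}$. Its axis can be oriented so that:*

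*(i) We have $a\in\partial J(\rho)$, where $\rho(x)=\min\{\max\{x\cdot e,s_1\},s_2\}$.*

*(ii) Every $\varphi$ with $a\in\partial J(\varphi)$ is a nondecreasing function of $x\cdot e$ on $U$.*

*Proof.* Let $Z=Z_A\cup Z_B$. The hypotheses are unchanged when $(a,A,B)$ is replaced by $(-a,\Omega\setminus\overline B,\Omega\setminus\overline A)$. We will call this replacement the symmetry.

*Step 1: the curvature is constant.* Since $G$ is open, the hypothesis gives $|Da|(G)=0$. Hence $a$ is constant on each component of $G$.

Near a point of $\partial_\Omega B\setminus(\partial A\cup Z)$, the sets $G$ and $B$ coincide. There $G$ has density $1/2$ on $\partial B$, so $|Da|$ does not charge this piece of $\partial B$, and the two traces of $a$ agree almost everywhere on it. By Lemma 3.3, $H_B$ equals the value of $a$ on the adjacent component of $G$. The same holds for $H_A$ on $\partial_\Omega A\setminus(\partial B\cup Z)$.

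*Step 2: the boundaries do not branch.* Let $x\notin Z$ belong to the closures of both $\partial_\Omega A$ and $\partial_\Omega B$. Assume that $x\in\Omega$ or that $\partial\Omega$ is smooth. We claim that $A=B$ near $x$.

Since $A\subset B$, the tangent hyperplanes at $x$ agree. Choose smooth coordinates, flattening $\partial\Omega$ if $x\in\partial\Omega$, in which $A$ and $B$ are subgraphs of $C^1$ functions $\varphi_A\le\varphi_B$ over a ball or a half-ball. Each of these functions satisfies
$$\int L_p(y,\varphi,\nabla\varphi)\cdot\nabla\eta+L_z(y,\varphi,\nabla\varphi)\,\eta=\int H(y)\,j(y,\varphi)\,\eta.\tag{6}$$
Here $L$ is the smooth elliptic area integrand, $j$ is the volume Jacobian, and $H$ is the corresponding curvature. The test function need not vanish on the flat part of the half-ball, because minimality bounds the left side by $C\int|\eta|$.

Where $\varphi_A<\varphi_B$, the vertical segment between the graphs lies in one component of $G$. So $H_A=H_B$ there, by Step 1. On $\{\varphi_A=\varphi_B\}$, the first and second derivatives agree almost everywhere, and again $H_A=H_B$.

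Subtracting the two equations (6), we find that $\varphi_B-\varphi_A\ge0$ solves a homogeneous, uniformly elliptic linear equation in divergence form with bounded coefficients. In the half-ball case we extend it by even reflection. It vanishes at the center, so Harnack's inequality [11, Theorem 8.20] proves the claim.

*Step 3: the boundary of $U$.* Let $c$ be the value of $a$ on $U$, and set
$$\Sigma_A=(\partial_\Omega U\cap\partial A)\setminus Z,\qquad\Sigma_B=(\partial_\Omega U\cap\partial B)\setminus Z.$$
By Step 2, these sets are disjoint. Near a point of $\Sigma_B$ we have $U=B$, and near a point of $\Sigma_A$ we have $U=\Omega\setminus\overline A$. Thus they are open and closed in $\partial_\Omega A\setminus Z$ and $\partial_\Omega B\setminus Z$, respectively. They have mean curvature $c$, and their union is $\partial_\Omega U\setminus Z$. This union is nonempty because $0<|U|<|\Omega|$.

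Comparing $B$ with $B\setminus U$, and $A$ with $A\cup U$, gives two opposite inequalities. Together they read
$$c|U|=|\Sigma_B|-|\Sigma_A|.\tag{7}$$

In the next two steps we will prove that $c=0$ and that each component of $\Sigma_A\cup\Sigma_B$ is, apart from $Z$, a hyperplane section meeting $\partial\Omega$ orthogonally.

*Step 4: flatness when $\partial\Omega$ is smooth.* Let $\Sigma=\overline{\Sigma_B}\setminus Z$. By elliptic regularity, it is smooth up to $\partial\Omega$. By Step 2, $B=U$ near each of its points, including those on $\partial\Omega$.

Let $\nu$ be the outer normal of $B$, and let $\eta\ge0$ be smooth with compact support in $\Sigma$. Extend $-\eta\nu$ to a vector field tangent to $\partial\Omega$ and supported where $B=U$. For positive times, its flow removes from $B$ a subset of $U$, on which $a=c$. By optimality, it cannot decrease $P(\cdot)-c|\cdot|$.

The first variation of this functional vanishes. The second variation formula [18] therefore gives
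$$\int_\Sigma|\nabla\eta|^2-|\mathrm{II}_\Sigma|^2\eta^2\ \ge\ \int_{\Sigma\cap\partial\Omega}\mathrm{II}_{\partial\Omega}(\nu,\nu)\,\eta^2\ \ge\ 0,\tag{8}$$
where the last inequality follows from convexity.

If $Z$ is empty, take $\eta=1$. Otherwise, cover $Z$ by finitely many balls with $\sum r_i^{N-3}<\varepsilon$. For each ball, take a standard cutoff vanishing on it and equal to one outside the doubled ball. The minimum $\eta$ of these cutoffs satisfies $\int_\Sigma|\nabla\eta|^2\le C\varepsilon$, and it tends to one on $\Sigma$ as $\varepsilon\to0$.

Hence (8) gives $\mathrm{II}_\Sigma=0$. By the symmetry, $\Sigma_A$ is flat as well, and so $c=0$. Since $\mathcal H^{N-2}(Z)=0$, removing $Z$ does not disconnect a hyperplane section. Each component is therefore a whole section minus $Z$.

*Step 5: flatness when $N=2$.* Here $Z$ is empty, and each component $\Gamma$ of $\Sigma_A\cup\Sigma_B$ is a component of the intersection of $\Omega$ with a circle or a line. It divides $\Omega$ into two parts, one of which is $a$-optimal by property (ii) of optimal sets. If $F$ is the smaller part, then
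$$|\Gamma|=\Big|\int_Fa\Big|\le\|a\|_\infty\gamma^{-2}|\Gamma|^2.$$
The lengths are thus bounded below, and there are finitely many components.

At an endpoint of $\Gamma$, its angles with the two one-sided tangents of $\partial\Omega$ have sum at most $\pi$. Suppose one of them is $\theta<\pi/2$. Replace the final piece of $\Gamma$, of length $r$, by the perpendicular to that tangent. This saves at least $(1-\sin\theta)r+o(r)$ in length and changes the set by an area $O(r^2)$, contradicting optimality. So $\partial\Omega$ has a tangent at each endpoint, and $\Gamma$ is orthogonal to it.

Suppose $c\ne0$. By the symmetry we may assume $c>0$, and then (7) provides a component $\Gamma\subset\Sigma_B$. It has radius $R=1/c$ and some aperture $\vartheta\in(0,2\pi]$, and $U$ lies on its inner side.

Another component sharing an endpoint with $\Gamma$ would be tangent to it and have the same radius. It would therefore bend the other way and lie on the outer side of $\Gamma$, which is impossible for a subset of $\partial U$. Hence $\Gamma$ is at positive distance from the other components.

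Let $T$ be the intersection of $\Omega$ with the annular sector spanned by $\Gamma$ between the radii $R-s$ and $R$. For small $s$, convexity gives $T\subset U$. The radial sides of the sector, if any, lie on supporting lines of $\Omega$. Consequently,
$$P(B\setminus T)-\int_{B\setminus T}a\le-\vartheta s+c\vartheta\Big(Rs-\frac{s^2}2\Big)<0.$$
This contradicts $a\in K$. Thus $c=0$.

*Step 6: conclusion.* The sections obtained above meet $\partial\Omega$ orthogonally, so they are full by convexity.

Suppose two of them are not parallel. By Lemma 2.2, their closures have a common point. If this point is on $\partial\Omega$, both hyperplanes contain the inner normal there. In either case the sections cross inside $\Omega$, in a set of positive $\mathcal H^{N-2}$ measure. This is impossible, since $\partial_\Omega U\setminus Z$ is an embedded hypersurface.

All the sections are therefore parallel. There are at most two, since $U$ is connected. By (7) there are exactly two, one in $\partial B$ and one in $\partial A$. Hence $U$ is a channel up to a null set.

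Orient $e$ so that $\Sigma_B\subset\{x\cdot e=s_1\}$. By property (ii) of optimal sets, $\Omega\cap\{x\cdot e>s_1\}$ is $a$-optimal. Since $a=0$ on $U$, so is $\Omega\cap\{x\cdot e>s\}$ for every $s\in(s_1,s_2)$. Integrating in $s$ proves (i).

For (ii), let smooth functions $\varphi_n$ converge to $\varphi$ in $L^2$ with $J(\varphi_n)\to J(\varphi)$. By (i),
$$\langle a,\varphi_n\rangle\le\lim_{\varepsilon\downarrow0}\frac{J(\rho+\varepsilon\varphi_n)-J(\rho)}\varepsilon=\int_Ue\cdot\nabla\varphi_n+\int_{\Omega\setminus U}|\nabla\varphi_n|.$$
Hence $\int_U(|\nabla\varphi_n|-e\cdot\nabla\varphi_n)\to0$. By lower semicontinuity, $D\varphi=e|D\varphi|$ in the channel. ∎

### 4.1. A Case of Uniqueness: Images without Jumps

**Theorem 4.2.** *Let $f\in L^\infty(\Omega)$ and $u_1,u_2\in\mathcal M(f)$. Suppose that $f$ is jump-free or, more generally, that $u_1-u_2$ has approximate limit zero at $\mathcal H^{N-1}$-almost every point of $S_f$.*

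*Then $u_1=u_2$ almost everywhere outside a countable union of channels with a common axis $e$. On each of these channels, $u_1$ and $u_2$ are monotone functions of $x\cdot e$. In particular, if $\Omega$ has no channel, then $u_1=u_2$.*

*Proof.* Let $w=u_1-u_2$ and let $a$ be given by Lemma 3.1. By Proposition 3.4 and the hypothesis, $\tilde w=0$ at $|Da|$-almost every point. Also, at $|Da|$-almost every point, $u_1$ has two traces $u_1^\pm$, which coincide outside its jump set. For all but countably many $t$,
$$|Da|(\{u_1^+=t\}\cup\{u_1^-=t\})=0.$$

Fix such a $t$ and $i\in\{1,2\}$. Consider the $a$-optimal sets
$$A=\{u_1>t\}\cap\{u_2>t\},\qquad B=\{u_i>t\}.$$
Almost everywhere on $G=B\setminus\overline A$, we have $|u_1-t|\le|w|$. So if $G$ has positive upper density at a point where $\tilde w=0$ and the traces of $u_1$ exist, one of those traces equals $t$. Thus $G$ has density zero $|Da|$-almost everywhere. Moreover $|G|<|\Omega|$, because $w$ has a strict sign on $G$ and $\int_\Omega w=0$. Proposition 4.1 applies.

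As $t$ runs through a countable dense set of such levels and $i$ through $\{1,2\}$, the sets $G$ cover $\{w\ne0\}$ up to a null set. This gives the channels and the monotonicity.

Two of these channels with nonparallel axes would overlap, by Lemma 2.2. Applying Proposition 4.1(ii) in one of them to the function $\rho$ of the other gives a contradiction. ∎

**Corollary 4.3.** *Suppose that $\Omega$ has no channel and that $f$ is jump-free. The following claims hold:*

*(i) For every $\mu>0$, Problem (3) has a unique minimizer $(u,v)$.*

*(ii) If $f_n\to f$ in $L^2$, any minimizers for $f_n$ converge to $(u,v)$ in $L^1$ and weakly in $L^2$. So do the minimizers of Problem (2) as $\lambda\to0$.*

*(iii) For all but countably many $\alpha>0$, Problem (1) has at most one minimizer.*

*Proof.* Theorem 4.2 and Lemma 3.1 give (i) and the first part of (ii). If $(u_\lambda,v_\lambda)$ solves Problem (2) with $\mu=1$, then
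$$u_\lambda\in\mathcal M(u_\lambda+v_\lambda),\qquad\|f-u_\lambda-v_\lambda\|_2^2\le2\lambda V(f).$$
This gives the second part.

For (iii), consider the convex function $h(\mu)=\inf\{J(u):J^\circ(f-u)\le\mu\}$ on $[0,\infty)$. If $(u,v)$ solves Problem (1), then $\mu=J^\circ(v)$ minimizes $h(\mu)+\alpha\mu$, and $u$ attains $h(\mu)$. The minimizing $\mu$ is unique unless $-\alpha$ is the slope of one of the countably many affine pieces of $h$. If $\mu>0$, we apply (i). If $\mu=0$, then $u=f$. ∎

**Theorem 4.4.** *Let $\Omega=\mathbb R^N$, $N\ge2$. Problem (3) has a unique minimizer for every jump-free $f\in L^2\cap L^\infty$. The images with a unique minimizer form a dense $G_\delta$ subset of $L^2(\mathbb R^N)$.*

*Proof.* Inequality (4) now holds for all sets of finite measure. We use optimal sets of finite measure, namely the level sets $\{\pm\varphi>t\}$ with $t>0$ and their intersections. For bounded curvature, these sets are bounded, by the density estimates for almost-minimizers [15].

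With this convention, the proofs in Section 3 are unchanged, with $BV_{\rm loc}$ and $L^1_{\rm loc}$ in place of $BV$ and $L^1$. For $t>0$, form $A$, $B$ and $G$ as in the proof of Theorem 4.2. If $G$ were nonempty, Steps 1–4 of Proposition 4.1 would show that its boundary contains a whole hyperplane. This contradicts boundedness. Hence the positive parts of $u_1$ and $u_2$ agree. Changing all signs gives $u_1=u_2$.

By Lemma 3.1(iii), the diameter of $\mathcal M(f)$ in $L^1(B(0,n))$ is an upper semicontinuous function of $f\in L^2$, for each $n$. The uniqueness set is therefore a $G_\delta$. It contains $C_c(\mathbb R^N)$, so it is dense. ∎

### 4.2. Two Cases of Nonuniqueness: Jumps and Channels

**Proposition 4.5.** *Let $N=2$. There is a piecewise constant image on $\Omega$ for which $\mathcal M(f)$ is infinite.*

*Proof.* Let $X$ be the union of two discs of radius $r$ centered at $(\pm\pi r/2,0)$, and let $Y$ be its convex hull. Both sets have perimeter $4\pi r$.

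By the criterion of Bellettini, Caselles and Novaga [5], a union of two equal discs whose perimeter does not exceed that of its convex hull satisfies $(2/r)|F\cap X|\le P(F;\mathbb R^2)$ for all bounded $F$. For small $r$ and $\varepsilon\in[0,1]$, this and the isoperimetric inequality give
$$\Big|\int_Fg_\varepsilon\Big|\le P(F;\mathbb R^2),\qquad\text{where } g_\varepsilon=\frac2r1_X-\varepsilon1_{Y\setminus X}.\tag{9}$$

Fix two discs with disjoint closures in $\Omega$, centered at $p_+$ and $p_-$, and put $v_\varepsilon=g_\varepsilon(\cdot-p_+)-g_\varepsilon(\cdot-p_-)$. We claim that $v_\varepsilon\in K$ for small $r$.

It suffices to prove $|\int_Fv_\varepsilon|\le P(F)$ when $|F|\le|\Omega|/2$ and $P(F)\le\|v_\varepsilon\|_1=O(r)$. In that case $|F|=O(r^2)$. By slicing, the outer half of each fixed disc contains a concentric circle on which both traces of $1_F$ vanish. Applying (9) to the parts of $F$ inside these two circles proves the claim.

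Let $f=2v_0$ and $u_\varepsilon=f-v_\varepsilon$. Near $p_\pm$, the function $u_\varepsilon$ is a translate of $\pm((2/r-\varepsilon)1_X+\varepsilon1_Y)$. Therefore
$$J(u_\varepsilon)=\langle v_0,u_\varepsilon\rangle=16\pi=\langle v_\varepsilon,v_0\rangle=J(v_0).$$
So (5) holds with $a=v_0$ for every $\varepsilon\in[0,1]$. ∎

The nonuniqueness caused by a channel survives perturbation of the image. To prove this, we will use a variant of the support stability argument of Chambolle, Duval, Peyré and Poon [8].

**Lemma 4.6.** *Let $\xi$ be a Lipschitz vector field on $\overline\Omega$, tangent to $\partial\Omega$, with $|\xi|\le1$. Let $O$ be an open neighborhood of $\{|\xi|=1\}$. If $\|g-\operatorname{div}\xi\|_N$ is small enough, then every minimizer $F$ of $P(F)-\int_Fg$ satisfies $|D1_F|(\Omega\setminus O)=0$.*

*Proof.* Otherwise there are $g_n\to\operatorname{div}\xi$ in $L^N$, minimizers $F_n$, and points $x_n\notin O$ in the support of $|D1_{F_n}|$. Along a subsequence, $F_n\to F$ in $L^1$ and $x_n\to x\in\overline\Omega\setminus O$. Comparison with the empty set gives, in the limit,
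$$P(F)\le\int_F\operatorname{div}\xi\le\int|\xi|\,d|D1_F|.$$
Hence $1_F$ is constant on $\Omega\cap B(x,r)$ for small $r$.

For small $r$, uniformly in $n$, the $L^N$ norm of $g_n$ on $\Omega\cap B(x_n,r)$ is at most $\gamma/2$. Let $m(r)=|F_n\cap B(x_n,r)|>0$. Comparing $F_n$ with $F_n\setminus B(x_n,r)$ gives
$$\gamma m^{1-1/N}\le2m'+\tfrac\gamma2m^{1-1/N}$$
for almost every such $r$. Thus $m(r)\ge(\gamma r/4N)^N$. The same bound holds for $\Omega\setminus F_n$. In the limit, these bounds contradict the constancy of $1_F$ near $x$. ∎

**Theorem 4.7.** *If $\Omega$ has a channel, then there is an open ball of $L^N(\Omega)$ on which $\mathcal M(f)$ is infinite dimensional.*

*Proof.* Choose coordinates in which the channel is $\omega\times(-4\ell,4\ell)$. Let
$$Q_+=\omega\times(\ell,2\ell),\qquad Q_-=\omega\times(-2\ell,-\ell),\qquad a_0=\ell^{-1}(1_{Q_+}-1_{Q_-}).$$

*Step 1: a family of elements of $K$.* We will show that, for some $\eta>0$,
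$$\int_\Omega a=0,\quad\|a\|_1\le2|\omega|,\quad\|a-a_0\|_N<\eta\quad\Longrightarrow\quad a\in K.\tag{10}$$
We have $a_0=\operatorname{div}(-\theta(x_N)e_N)$, where $\theta$ equals $1$ on $[-\ell,\ell]$, vanishes outside $[-2\ell,2\ell]$ and is affine in between. Let $O=\{|x_N|<\ell+\delta\}$, with $\delta\in(0,\ell)$ so small that $\|a_0\|_{L^N(O\cap\Omega)}<\gamma/2$.

Take $\eta<\gamma/2$ small enough for Lemma 4.6, and let $F$ minimize $P(F)-\int_Fa$. Then $1_F$ is constant on each of the two components of $\Omega\setminus\overline O$.

- If the constants differ, slicing gives $P(F)\ge|\omega|\ge\int_Fa$.
- If they agree, then $F$ or its complement lies in $O$, and (4) gives $P(F)\ge\int_Fa$.

The minimum is thus nonnegative, which proves (10).

*Step 2: the center of the ball.* Choose smooth convex bodies $C_\pm\Subset Q_\pm$ that fill almost all of $Q_\pm$. Let $\zeta$ be a smooth vector field, compactly supported in $Q_+\cup Q_-$, which equals $\pm$ the outer normal on $\partial C_\pm$ and satisfies $|\zeta|<1$ elsewhere. Put
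$$v_0=\operatorname{div}\zeta,\qquad f_0=v_0+\min\{\max\{x_N,-\ell\},\ell\}.$$

Choose convex bodies $C'_\pm\Subset C_\pm\Subset C''_\pm\Subset Q_\pm$, and let $O'$ be the union of the two open shells between $C'_\pm$ and $C''_\pm$. We take the shells so thin that
$$\|v_0\|_{L^N(O')}<\gamma,\qquad\pm\int_{C'_\pm}v_0>\int_{O'}|v_0|.\tag{11}$$
We also arrange that $|Q_\pm\setminus C'_\pm|$ is so small that, by (10),
$$a=|\omega|\Big(\frac{1_{E_+}}{|E_+|}-\frac{1_{E_-}}{|E_-|}\Big)\in K\quad\text{whenever }C'_\pm\subset E_\pm\subset C''_\pm.\tag{12}$$

*Step 3: the candidates.* For $f\in L^N$, define
$$m_+=\max_{C'_+\subset E\subset C''_+}\frac{\int_Ef-P(E)}{|E|},\qquad m_-=\min_{C'_-\subset E\subset C''_-}\frac{\int_Ef+P(E)}{|E|}.$$
By compactness in $BV$, these values are attained at some sets $E_\pm$. They depend continuously on $f$ and equal $\pm\ell$ at $f_0$.

Let $h(s)$ equal $m_\pm$ for $\pm s\ge\ell$ and be affine in between. Consider all functions
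$$u=h(x_N)+\psi(x_N),\qquad\psi\in C_c^1(-\ell,\ell),\quad\|\psi'\|_\infty<\sigma,\quad\int_\Omega u=\int_\Omega f.$$
Fix a small $\sigma>0$, and then take $f$ close to $f_0$. The last condition prescribes a value of $\int\psi$ which tends to zero as $f\to f_0$, so this family is infinite dimensional. Each member is nondecreasing in $x_N$ and satisfies $J(u)=|\omega|(m_+-m_-)$. Moreover, $v=f-u$ is so close to $v_0$ that it satisfies (11), and Lemma 4.6 applies to it with $\zeta$ and $O'$.

*Step 4: all candidates are minimizers.* Let $F$ minimize $P(F)-\int_Fv$. By Lemma 4.6, $1_F$ is constant on $C'_+$, on $C'_-$, and on the connected set $\Omega\setminus(C''_+\cup C''_-)$. Thus $F$ or its complement has the form $F_+\cup F_-$ with $F_\pm\subset C''_\pm$.

If $F_+$ misses $C'_+$, then (4) and (11) give $|\int_{F_+}v|\le P(F_+)$. If it contains $C'_+$, then (11) and the definition of $m_+$ give
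$$0\le\int_{F_+}v=\int_{F_+}f-m_+|F_+|\le P(F_+).$$
Likewise $|\int_{F_-}v|\le P(F_-)$. Since $\int_\Omega v=0$, we obtain $\int_Fv\le P(F)$. Hence $v\in K$.

Finally, define $a$ by (12) with the extremal sets $E_\pm$. Then $\langle a,u\rangle=J(u)$. Also $\int_{E_\pm}v=\pm P(E_\pm)$, so $\langle v,a\rangle=J(a)$. Thus (5) holds and $u\in\mathcal M(f)$. ∎

### 4.3. Characterization of the Domains with Uniqueness

**Theorem 4.8.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded, open and convex, with smooth boundary if $N\ge3$. Fix $\mu>0$. The following statements are equivalent:*

*(i) The domain $\Omega$ has no channel.*

*(ii) Problem (3) has a unique minimizer for every jump-free image.*

*(iii) Problem (3) has a unique minimizer for a dense set of images in $L^N(\Omega)$.*

*Moreover, for $2\le p<\infty$, the images with a unique minimizer form a $G_\delta$ subset of $L^p(\Omega)$. This subset is dense if and only if $p<N$ or $\Omega$ has no channel.*

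*Proof.* Theorem 4.2 shows that (i) implies (ii). The density of continuous functions shows that (ii) implies (iii). Theorem 4.7 shows that (iii) implies (i).

Let $\Delta(f)$ be the $L^1$ diameter of $\mathcal M(f)$. By Lemma 3.1(iii), each set $\{\Delta<\varepsilon\}$ is open in $L^p$, so $\{\Delta=0\}$ is a $G_\delta$. It is dense when there is no channel, by (ii). It is not dense when there is a channel and $p\ge N$, by Theorem 4.7.

It remains to treat $p<N$. By Baire's theorem, it suffices to approximate each $f_0\in C(\overline\Omega)$ by images with arbitrarily small $\Delta$.

Fix $\delta\in(0,1)$ and a finite $\delta/4$-dense set $\{x_j\}$ in $\Omega$. Let $\psi$ be continuous, supported in the unit ball, and equal to $8N$ and $-8N$, respectively, on two balls of radius $1/4$. Put
$$f=f_0+\sum_jr^{-1}\psi\big((\cdot-x_j)/r\big),$$
where $r<\delta/4$ is so small that the balls $B(x_j,r)$ are disjoint and lie in $\Omega$. Since $p<N$, we have $f\to f_0$ in $L^p$ as $r\to0$. For small $r$, Lemma 3.1 bounds $J(u)$ and $\|u\|_2$ on $\mathcal M(f)$ by a constant independent of $\delta$ and $r$.

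Let $w=u_1-u_2\ne0$ with $u_1,u_2\in\mathcal M(f)$. By Theorem 4.2 and Lemma 2.2, $w=W(x\cdot e)$, and $w$ vanishes outside a single channel $\Omega\cap\{x\cdot e\in I\}$. Its section $\omega$ is full, so $|\omega|$ is bounded above and below in terms of $\Omega$.

Suppose that $W\ne0$ almost everywhere on a subinterval of $I$ of length $\delta$. By Theorem 4.2, $u_1$ depends only on $x\cdot e$ in the corresponding slice. Its oscillation there is at most $J(u_1)/|\omega|\le C$. The slice contains some ball $B(x_j,r)$. On the two associated balls of radius $r/4$:

- the averages of $f$ differ by at least $16N/r-2\|f_0\|_\infty$;
- the averages of $f-u_1\in K$ differ by at most $8N/r$;
- the averages of $u_1$ differ by at most $C$.

This is impossible for small $r$.

So $W$ vanishes on a subset of positive measure of every such interval $I'$, and $\int_{I'}|W|\le\delta|DW|(I')$. Divide $I$ into intervals of length $\delta$ and one shorter remainder. We obtain
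$$\|w\|_1\le\delta J(w)+(\delta|\omega|)^{1/2}\|w\|_2\le C\sqrt\delta.$$
Hence $\Delta(f)\le C\sqrt\delta$, which completes the proof. ∎
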